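# An Exchange Proof of the Best-Case and Worst-Case Toll Lane Equilibria in Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the toll lane model of Li, Brown and Horowitz, in which four vehicle classes share a tolled lane and a free lane with strictly increasing delays. Their main theorem concerns a positive uniform toll that admits several equilibria, and identifies the equilibria with the smallest and the largest total commuter delay. We give a short, self-contained proof of all its cases at once. The proof exchanges equal amounts of effective flow of two classes between the lanes. Because it starts from an optimal equilibrium, it needs neither a candidate solution nor a feasibility check for one. The same exchange proves their two theorems on toll violations, which assume distinct positive tolls, a class that is indifferent between the lanes at the violation-free equilibrium, and a bound on the violating flow.

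## 1 Introduction

Autonomous vehicles save road space by keeping short headways, and high-occupancy vehicles save it by carrying more commuters. Li, Brown and Horowitz [1, 2] proposed a toll lane model in which the two savings can be compared. High-occupancy autonomous vehicles use the toll lane for free, and the other three classes choose their lanes selfishly. Under a uniform toll, the resulting Wardrop equilibria [3] may be non-unique and may differ in total commuter delay. Theorem 2 of [1] identifies the best and the worst of them by ranking the classes according to their *mobility degree*. The toll, occupancy threshold and lane policy designs of [1] all rest on this theorem.

The two proofs known to us, in [1] and in its precursor [2], follow the same route. They write down a candidate with one class flow at its maximum and another at its minimum. They then eliminate the third flow, expand a difference of total delays, and determine its sign. A separate argument shows that the candidate is feasible. This is carried out for one of the six assertions of the theorem, and the other five are left to analogy.

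We begin instead with an optimal equilibrium, which exists by compactness, and use the fact that no exchange of two classes can improve it. The contributions of this note are as follows.

- We prove all six assertions of [1, Theorem 2] by one exchange, and show that the listed conditions are both necessary and sufficient (Theorem 1).
- We obtain [1, Theorems 3 and 4], on toll violations, by applying the exchange to the violating vehicles (Theorem 2). The hypotheses are those used in the proofs of [1]; Remark 3 explains two points where its wording needs care.

The model, the results being reproved, and the interpretation of honest drivers as a buffer against violations belong to [1, 2]. The exchange argument is the textbook justification of the greedy rule for the continuous knapsack problem, which goes back to Dantzig [4]. Rescaling autonomous flow to an equivalent human-driven flow appears in Mehr and Horowitz [5]. Lazar and Pedarsani [6] shift vehicle types around cycles of roads to study socially optimal routings under affine delays. Our Proposition 1 is a two-lane instance of the known uniqueness of aggregate flows with heterogeneous users [7, 8]. What we add is the reduction of the theorems of [1] to a single exchange. No cited result is used in the proofs.

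Section 2 sets up the model, Section 3 proves the main theorem, Section 4 treats toll violations, and Section 5 concludes.

## 2 The Toll Lane Choice Model

We state the model of [1] in units of effective flow. Lane 1 is tolled and lane 2 is free. A vehicle is human-driven (HV) or autonomous (AV), and has low (LO) or high (HO) occupancy. The class AV,HO always travels on lane 1. The decision-making classes are, in this order,

$$\bar{\mathcal P}=\{\mathrm{HV,LO};\ \mathrm{HV,HO};\ \mathrm{AV,LO}\}.$$

A vehicle of class $p$ carries $n^p\in\{n^{\rm LO},n^{\rm HO}\}$ commuters, where $n^{\rm HO}>n^{\rm LO}>0$. It counts as $w^p$ units of **effective flow**, where $w^p=1$ for HVs and $w^p=\mu\in(0,1)$ for AVs. A commuter demand $d^p\ge0$ therefore gives the effective demand $\delta^p=w^pd^p/n^p$. Let $d$ and $\Phi$ be the sums of $d^p$ and of $\delta^p$ over all four classes.

**Definition 1 (Mobility degree).** The mobility degree $\nu^p=n^p/w^p$ is the number of commuters per unit of effective flow of class $p$. Thus

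$$\nu^{\rm HV,LO}=n^{\rm LO},\qquad \nu^{\rm HV,HO}=n^{\rm HO},\qquad \nu^{\rm AV,LO}=n^{\rm LO}/\mu,$$

and the first of these is strictly the smallest.

Class $p\in\bar{\mathcal P}$ is assigned a toll $\tau^p>0$. A fixed proportion $\alpha^p\in[0,1]$ of the class **misbehaves**, taking lane 1 regardless of cost and without paying that toll. The misbehaving effective flow is $m^p=\alpha^p\delta^p$. For the main theorem, $\mathbf m=\mathbf 0$.

Let $f_1^p$ be the vehicle flow of class $p$ on lane 1, including any misbehaving vehicles, and put $x^p=w^pf_1^p$. The vector $\mathbf x=(x^p)_{p\in\bar{\mathcal P}}$ determines all flows. It is **feasible** if $m^p\le x^p\le\delta^p$ for every $p$. The effective flow on lane 1 is

$$\phi(\mathbf x)=\delta^{\rm AV,HO}+\sum_{p\in\bar{\mathcal P}}x^p,$$

and lane 2 carries $\Phi-\phi(\mathbf x)$. The delay $D_i$ on lane $i$ is a strictly increasing function of its effective flow; this is the sense in which the proofs of [1] use "increasing". Hence the time saved by taking lane 1,

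$$\Delta(\phi)=D_2(\Phi-\phi)-D_1(\phi),$$

is strictly decreasing in $\phi$.

**Definition 2 (Lane choice equilibrium).** A feasible $\mathbf x$ is an equilibrium if, for every $p\in\bar{\mathcal P}$,

$$x^p>m^p\ \Rightarrow\ \tau^p\le\Delta(\phi(\mathbf x)),\qquad\quad x^p<\delta^p\ \Rightarrow\ \tau^p\ge\Delta(\phi(\mathbf x)).\tag{1}$$

The honest effective flows of class $p$ on the two lanes are $x^p-m^p$ and $\delta^p-x^p$. So (1) is exactly the Wardrop condition of [1]: no honest vehicle can lower its delay plus toll by changing lanes.

Lane 1 carries $d^{\rm AV,HO}+\sum_p\nu^px^p$ commuters, and each of them saves $\Delta$ relative to lane 2. The **total commuter delay** is therefore

$$J(\mathbf x)=d\,D_2(\Phi-\phi)-\Delta(\phi)\Big(d^{\rm AV,HO}+\sum_{p\in\bar{\mathcal P}}\nu^px^p\Big),\qquad\phi=\phi(\mathbf x).\tag{2}$$

**The exchange.** Move $\varepsilon$ units of effective flow of class $p$ onto lane 1, and $\varepsilon$ units of class $q$ off it. This leaves $\phi$ unchanged. Writing $\mathbf e_p$ for the unit vectors, (2) gives

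$$J\big(\mathbf x+\varepsilon(\mathbf e_p-\mathbf e_q)\big)-J(\mathbf x)=\varepsilon\,\Delta(\phi)\,(\nu^q-\nu^p).\tag{3}$$

## 3 Equilibrium Properties

We first describe the set of equilibria, and then find its best and worst points.

**Proposition 1 (Common lane flows).** *For fixed tolls and fixed $\mathbf m$, any two equilibria have the same lane 1 flow $\phi$. They can differ only in classes $p$ with $\tau^p=\Delta(\phi)$.*

*Proof.* Let $\mathbf x\ne\mathbf y$ be equilibria, labeled so that $\phi(\mathbf x)\ge\phi(\mathbf y)$. Then some class has $x^p>y^p$. For any such class, $x^p>m^p$ and $y^p<\delta^p$, so (1) gives

$$\Delta(\phi(\mathbf y))\le\tau^p\le\Delta(\phi(\mathbf x)).$$

As $\Delta$ is strictly decreasing, $\phi(\mathbf x)=\phi(\mathbf y)$, and both inequalities are equalities. We may now interchange $\mathbf x$ and $\mathbf y$ to cover the classes with $y^p>x^p$. ∎

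Suppose that all classes pay the same toll $\tau>0$, that $\mathbf m=\mathbf 0$, and that the equilibrium is not unique. By Proposition 1, the equilibria share a flow $\phi^*$ with $\Delta(\phi^*)=\tau$. Conversely, every feasible vector with this flow satisfies (1). The equilibrium set is thus

$$\mathcal S=\{\mathbf x:\ 0\le x^p\le\delta^p\text{ for all }p,\ \ \phi(\mathbf x)=\phi^*\},$$

which is the set $\mathcal S$ of [1] in our coordinates. A point of $\mathcal S$ is **best-case** if it minimizes $J$ over $\mathcal S$, and **worst-case** if it maximizes $J$.

**Theorem 1 (Best-case and worst-case equilibria; [1, Theorem 2]).** *Assume a uniform toll $\tau>0$, no misbehavior, and non-unique equilibria. Then best-case and worst-case equilibria exist. They are exactly the points of $\mathcal S$ whose lane 1 flows $(f_1^{\rm HV,LO},f_1^{\rm HV,HO},f_1^{\rm AV,LO})$ have the following form.*

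| Case | Worst-case | Best-case |
|---|---|---|
| 1) $n^{\rm HO}/n^{\rm LO}>1/\mu$ | $(\max,\ \min,\ *)$ | $(\min,\ \max,\ *)$ |
| 2) $n^{\rm HO}/n^{\rm LO}<1/\mu$ | $(\max,\ *,\ \min)$ | $(\min,\ *,\ \max)$ |
| 3) $n^{\rm HO}/n^{\rm LO}=1/\mu$ | $(\max,\ *,\ *)$ | $(\min,\ *,\ *)$ |

*Here $\max$ and $\min$ denote the largest and the smallest value of that flow over $\mathcal S$, and $*$ is any value for which the point lies in $\mathcal S$.*

*Proof.* Call a class in $\bar{\mathcal P}$ the *top* class if its mobility degree is strictly the largest, and the *bottom* class if it is strictly the smallest. The bottom class is HV,LO. The top class is HV,HO in case 1 and AV,LO in case 2, and there is none in case 3. The table concerns exactly these classes. Since $x^p$ is a positive multiple of $f_1^p$, we may work with $\mathbf x$.

By (2), $J$ is affine on the nonempty compact set $\mathcal S$, so it attains its extremes. Let $\mathbf x$ be any best-case point and let $\mathbf y\in\mathcal S$. Their coordinates have equal sums, so a class $p$ with $y^p>x^p$ exists if and only if a class $q$ with $y^q<x^q$ does. For any such pair and small $\varepsilon>0$, the point $\mathbf x+\varepsilon(\mathbf e_p-\mathbf e_q)$ lies in $\mathcal S$, because each of its coordinates lies between those of $\mathbf x$ and $\mathbf y$. This exchange cannot lower $J$, so (3) with $\Delta(\phi^*)=\tau>0$ gives

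$$\nu^p\le\nu^q.$$

Thus $p$ cannot be the top class, and $q$ cannot be the bottom class. As $\mathbf y$ was arbitrary, $\mathbf x$ maximizes the top flow and minimizes the bottom flow over $\mathcal S$. If $\mathbf x$ is worst-case, the exchange cannot raise $J$, so $\nu^p\ge\nu^q$, and top and bottom trade roles. This gives the table.

Conversely, a point of $\mathcal S$ with a listed form agrees with the corresponding optimizer $\mathbf x$ in the unstarred classes. The starred classes then have the same total effective flow at both points, and they share a single mobility degree. By (2), the two points have the same total delay. ∎

**Remark 1 (What the proof avoids).** The proof in [1] must show separately that the maximum of one flow and the minimum of another occur at the same point of $\mathcal S$. Here this is automatic, since an optimizer exists and attains both. The expansion of the delay difference is replaced by (3), and the three cases serve only to name the top class.

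**Example 1.** Take the first instance of [1, Example 1]. It has $D_i(\phi)=3+\phi/10$, $\tau=0.5$ and $\delta^{\rm AV,HO}=0.5$. The decision-making classes have effective demands $(5,1,1.5)$ and mobility degrees $(1,4,2)$. Then $\phi^*=1.5$, so these classes share one unit of effective flow on lane 1. The worst-case point is $(1,0,0)$ and the best-case point is $(0,1,0)$. One exchange leads from the first to the second, and it lowers $J$ by $0.5\,(4-1)=1.5$.

## 4 Resilience to Toll Non-Compliance

We now let the tolls be positive and pairwise distinct, as in [1, Section 6]. For $g\in\bar{\mathcal P}$, write

$$\mathcal Q_-=\{p\in\bar{\mathcal P}:\tau^p<\tau^g\},\qquad\mathcal Q_+=\{p\in\bar{\mathcal P}:\tau^p>\tau^g\}.$$

**Theorem 2 (Delays under misbehavior; [1, Theorems 3 and 4]).** *Assume positive, pairwise distinct tolls. Let $\mathbf x$ be an equilibrium without misbehavior, with lane 1 flow $\phi^*$. Suppose that $\Delta(\phi^*)=\tau^g$ for some class $g$, as holds when $g$ uses both lanes. If the misbehaving flows satisfy*

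$$\sum_{p\in\bar{\mathcal P}\setminus\mathcal Q_-}m^p\ \le\ \phi^*-\delta^{\rm AV,HO}-\sum_{q\in\mathcal Q_-}\delta^q,\tag{4}$$

*then there is exactly one equilibrium $\hat{\mathbf x}$ with misbehavior. It has the same lane delays as $\mathbf x$, and*

$$J(\hat{\mathbf x})-J(\mathbf x)=\tau^g\sum_{s\in\mathcal Q_+}(\nu^g-\nu^s)\,m^s.\tag{5}$$

*In particular, with $\mathcal M=\{p:m^p>0\}$:*

- *a) if $\mathcal Q_+\cap\mathcal M$ is empty, then $J(\hat{\mathbf x})=J(\mathbf x)$;*
- *b) if it is nonempty and all its classes $s$ have $\nu^s<\nu^g$, then $J(\hat{\mathbf x})>J(\mathbf x)$;*
- *c) if it is nonempty and all its classes $s$ have $\nu^s>\nu^g$, then $J(\hat{\mathbf x})<J(\mathbf x)$.*

*Proof.* By (1), $x^p=\delta^p$ on $\mathcal Q_-$ and $x^p=0$ on $\mathcal Q_+$. The right side of (4) is therefore $x^g$. Exchange the misbehaving flow of each class in $\mathcal Q_+$ for an equal amount of class $g$:

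$$\hat{\mathbf x}=\mathbf x+\sum_{s\in\mathcal Q_+}m^s(\mathbf e_s-\mathbf e_g).$$

Condition (4) says precisely that $\hat x^g\ge m^g$. Also $\hat x^g\le x^g\le\delta^g$, while $\hat x^p=\delta^p$ on $\mathcal Q_-$ and $\hat x^p=m^p$ on $\mathcal Q_+$. Since $\phi(\hat{\mathbf x})=\phi^*$, the vector $\hat{\mathbf x}$ is feasible, satisfies (1), and has the same lane delays as $\mathbf x$.

By Proposition 1, any other equilibrium has the same coordinate sum and can differ from $\hat{\mathbf x}$ only in class $g$. Hence it equals $\hat{\mathbf x}$. Summing (3) over the exchanges gives (5), and a)–c) follow from the signs of its terms. ∎

**Remark 2 (Interpretation).** Each violator from a class in $\mathcal Q_+$ displaces an equal effective flow of honest class $g$ vehicles. Condition (4) says that there are enough of these vehicles to displace. Formula (5) counts the net number of commuters moved to lane 2, each of whom loses $\tau^g$ units of time.

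**Example 2.** In [1, Example 5], $\Delta(\phi)=(72-2\phi)/100$ and $\delta^{\rm AV,HO}=3$. The decision-making classes have effective demands $(36,24,9)$, mobility degrees $(1,2,10/3)$ and tolls $(0.3,0.12,0.05)$. Without misbehavior, $\mathbf x=(0,18,9)$, $\phi^*=30$ and $g=\mathrm{HV,HO}$. Let a proportion $\alpha$ of HV,LO misbehave. Condition (4) reads $\alpha\le1/2$, and in this range the total delay rises by exactly $4.32\,\alpha$.

**Remark 3 (Two points of wording in [1]).** First, $\phi^*$ must be the flow of the equilibrium without misbehavior, as it is in the proof of [1, Theorem 3]. The statement there also offers, as an equivalent hypothesis, that $\Delta(\phi^*)=\tau^g$ has a solution in the feasible range. Taken alone, this is not enough. In Example 2, the choice $g=\mathrm{AV,LO}$ and $\phi^*=33.5$ solves that equation, and $\alpha=3/4$ then satisfies (4). Yet the equilibrium for this $\alpha$ is $(27,0,3.5)$, whose lane 1 flow is $33.5$ rather than $30$.

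Second, [1] defines $\mathcal M$ by $\alpha^p>0$. This agrees with our definition when the demands are positive. A class with zero demand must be left out of $\mathcal M$ for the strict inequalities in b) and c) to hold.

## 5 Conclusions and Future Work

When the lane flows are fixed, total commuter delay depends only on how many commuters use the faster lane, and an exchange alters that number in proportion to a difference of mobility degrees. Applied at an optimal equilibrium under a positive uniform toll, this observation gives the best-case and worst-case characterization of [1]. Applied to violators under the hypotheses of Theorem 2, it gives the resilience of the lane delays and the exact change in total delay.

The argument requires each class to have the same headway weight on both lanes. With lane-dependent weights, an exchange generally cannot preserve both delays, and we leave that setting open.
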